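# The Power of a Second Example: How Fast Is SGD under Interpolation When the Mini-batches Are Chosen?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model interpolates its training data, stochastic gradient descent (SGD) converges geometrically with a constant step size. Ma, Bassily and Belkin described how the rate depends on the size of random mini-batches. The speedup is at most linear, so single examples make the best use of each gradient.

In this paper we ask what becomes of this law when the mini-batches are chosen instead of sampled. For least squares with $n$ feature vectors of equal norm, rank $k$ and condition number $\kappa$, we show that it fails by an unbounded factor:

- With batch size one, halving the error can require $\frac14\sqrt{\kappa/n}$ iterations on every data set, whatever the constant step size and the order of the examples.
- With batch size two, $k\,\mathrm{polylog}\,\kappa$ iterations suffice, provided some two examples are bounded away from parallel.

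Moreover, one fixed cycle of $k^2\,\mathrm{polylog}\,\kappa$ batches, which depends only on the features, works for all labels and all initial points. The same bounds hold for batch sizes from three up to a constant fraction of the critical batch size, at exactly the step size prescribed for random batches.

Finally, for Gaussian and Laplace kernels we reduce the dependence on $\kappa$ to a single logarithm, which cannot be improved.

## 1 Introduction

Over-parametrized models are commonly trained until they fit every example. In this regime the gradient noise vanishes at the solution, and SGD converges geometrically with a constant step size. For least squares this is the behavior of the randomized Kaczmarz method [SV09].

Ma, Bassily and Belkin [MBB18] determined the role of the mini-batch size $m$. Let $\beta$ be the squared norm of the feature vectors, let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of their covariance, and let $\kappa=\beta/\lambda_k$. Up to a critical size $m^*\approx\beta/\lambda_1$, their optimal step size is
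$$\eta^*(m)=\frac{m}{\beta+(m-1)\lambda_k},$$
and it halves the error in about $\kappa/m$ iterations. Thus a batch of size $m$ is worth at most $m$ single examples, and $m=1$ is optimal per gradient.

That analysis concerns random batches. Under interpolation, however, randomness is not needed to keep the solution fixed, since every batch has zero gradient there. So we may keep the update rule and the constant step size, and ask how fast the *best* sequence of batches is. Is batch size one still optimal?

We show that it is very far from optimal. With batch size one the number of iterations remains polynomial in $\kappa$. With batch size two it is polylogarithmic in $\kappa$ and linear in the rank. The table lists worst-case iteration counts for halving the error.

| Method | Iterations |
|---|---|
| Random batches, $m\le m^*$ [MBB18] | $\Theta(\kappa/m)$ |
| Greedy choice, $m=1$ [NSL+16] | $O(\kappa)$ |
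| Momentum with variance reduction, $m=1$ [AZ17] | $O(n+\sqrt{n\kappa})$ |
| Momentum with random batches [GD26] | $\tilde O(\kappa/m+\sqrt\kappa)$ |
| Best sequence, $m=1$ (Theorem 2) | $\Omega(\sqrt{k\kappa})$ |
| **Best sequence, $m=2$** (Theorem 1) | $k\,\mathrm{polylog}\,\kappa$ |
| **One sequence for all labels, $m=2$** (Theorem 1) | $k^2\,\mathrm{polylog}\,\kappa$ |

The gap has a simple source. For $m=1$, either no update can lengthen the error or no update can shorten it. For $m\ge2$, one step size allows both. Repeating a well-spread batch erases a few directions of the error, while a batch that repeats one example amplifies one direction. We show that erased directions can serve as scratch registers, and that the two operations together can carry out Gaussian elimination to high precision.

The order of the updates has long been studied for $m=1$. Young [You54] obtained a square-root gain from over-relaxation for consistently ordered matrices. For general matrices, good permutations [OZ15] and greedy rules [NSL+16] have guarantees linear in the condition number. In machine teaching, Liu et al. [LDH+17] select examples greedily. Lessard, Zhang and Zhu [LZZ19] found that circuitous sequences can be much shorter than greedy ones when the teacher may synthesize examples. Here the examples and their labels are never modified.

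The idea of profiting from unstable steps comes from work on step size schedules [AGZ21, AP23]. Closest in outcome is Oymak [Oym21], who obtains logarithmic dependence on the condition number for gradient descent on bimodal spectra, using one very large step per cycle. It is also classical that gradient descent with the steps $1/\lambda_1,\dots,1/\lambda_k$ terminates exactly. We use a single moderate step size and allow any spectrum below $\lambda_1$. To our knowledge, no polylogarithmic bound was known in that setting. Our strategy of approximating a desired matrix by a short product of available ones follows the spirit of the Solovay–Kitaev theorem [DN06], although we do not use that theorem.

These results measure the power of the SGD update. They do not give a faster solver for a single problem, because our sequences are found by linear algebra on the data. The iterates also travel far from the solution before they converge, and we prove that this is unavoidable.

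Section 2 fixes notation. Section 3 proves the upper bound. Section 4 gives lower bounds and compares batch sizes. Section 5 sharpens the results for kernel regression.

## 2 Preliminaries

We minimize $\mathcal L(w)=\frac1n\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2$ and assume that its minimum is zero. All feature vectors have the same norm, as they do for translation-invariant kernels. We rescale so that $\beta=\|x_i\|^2=1$.

Let $H=\frac1n\sum_i x_ix_i^T$, and let $E$ be the span of the $x_i$, of dimension $k$. All matrices act on $E$, and $\|\cdot\|$ is the Euclidean or operator norm. Since $\operatorname{tr}H=1$, we have $\kappa=1/\lambda_k\ge k$.

A *batch* $B$ is a multiset of $m$ indices. Repetitions are allowed, as in the sampling with replacement of [MBB18]. Let $w^*$ be the minimizer closest to $w_0$. The error $\delta_t=w_t-w^*$ lies in $E$, and SGD with step size $\eta>0$ updates it by
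$$\delta_{t+1}=T_{B_t}\delta_t,\qquad T_B=I-\eta H_B,\qquad H_B=\frac1m\sum_{i\in B}x_ix_i^T .$$
We bound $\|\delta_t\|$, which controls the loss through $\mathcal L(w_t)\le\lambda_1\|\delta_t\|^2$. We use the following terms.

- A batch is *stable* if $\eta\|H_B\|\le2$, that is, if $\|T_B\|\le1$.
- $R_j=I-\eta x_jx_j^T$ is the matrix of the batch $\{j,\dots,j\}$. It multiplies the component along $x_j$ by $-\rho$, where $\rho=\eta-1$.
- A *word* is a product of matrices $T_B$. Its *length* is the number of factors.

We also need a standard property of bases of maximal volume.

**Claim 1.** *Let $P$ be the orthogonal projection onto a subspace $V\subseteq E$, and let $\bar x_i=Px_i$. There is a set $J$ such that $(\bar x_j)_{j\in J}$ is a basis of $V$ with least singular value at least $1/\kappa$. In particular $\|\bar x_j\|\ge1/\kappa$ for $j\in J$. The unit vectors $e_j=\bar x_j/\|\bar x_j\|$ also have least singular value at least $1/\kappa$.*

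*Proof.* Choose $J$ to maximize the volume of the basis. By Cramer's rule, every $\bar x_i$ is a combination of the basis vectors with coefficients in $[-1,1]$. For a unit vector $v\in V$, some $i$ has $\langle\bar x_i,v\rangle^2\ge v^THv\ge1/\kappa$. Cauchy–Schwarz then gives $\sum_{j\in J}\langle\bar x_j,v\rangle^2\ge1/(k\kappa)\ge\kappa^{-2}$. Normalizing the vectors can only increase this sum. ∎

## 3 Interpolation and Chosen Mini-batches: Polylogarithmic Convergence

Our assumption says that batches of one repeated example are unstable, while at least one batch is stable with a margin.

**Assumption 1.** *For some $\gamma\in(0,1]$ we have $\eta\ge2+\gamma$, and there is a batch $B^\circ$ such that all nonzero eigenvalues of $\eta H_{B^\circ}$ lie in $[\gamma,2-\gamma]$.*

The assumption implies $m\ge2$, $k\ge2$ and $\eta/m\le2-\gamma$. In this section, implied constants depend only on $m$ and $\gamma$. The exponents in $\mathrm{poly}$ and $\mathrm{polylog}$ are absolute constants.

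**Theorem 1.** *Under Assumption 1, let $S\subseteq E$ be a subspace of dimension $r\ge1$, and let $0<\varepsilon\le1/2$. There is a sequence of*
$$t\le rk\cdot\mathrm{polylog}(\kappa)\cdot\log(1/\varepsilon)$$
*batches for which $\|\delta_t\|\le\varepsilon\|\delta_0\|$ for every $\delta_0\in S$. When $S=E$, the sequence can be taken to repeat one cycle of length $k^2\,\mathrm{polylog}\,\kappa$ that depends only on the features, $m$ and $\eta$.*

The case $r=1$ is a single regression problem. General $r$ covers a model with $r$ outputs trained on common batches. The case $S=E$ covers all labels and initial points at once.

### 3.1 Admissible step sizes

Note that the mean of $\langle x_i,x_j\rangle^2$ over all ordered pairs is $\operatorname{tr}H^2\le\lambda_1$.

**Batch size two.** If some pair has $c=|\langle x_i,x_j\rangle|<1$, the eigenvalues of that batch are $\frac\eta2(1\pm c)$. Hence Assumption 1 holds for every $2<\eta<4/(1+c)$, with $\gamma$ depending only on $\eta$ and $c$. If $\lambda_1\le1/4$, some pair has $c\le1/2$, and we may take $\eta=2.4$ and $\gamma=0.2$.

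**Batch size three, step size $\eta^*(3)$.** Suppose $\lambda_1\le1/6$, so that $\eta^*(3)\in[9/4,3]$. The Gram matrix $G$ of a random triple has $\mathbb E\|G-I\|_F^2\le6\lambda_1\le1$. Since $G-I$ has trace zero, some triple has $\|G-I\|\le\sqrt{2/3}$. Hence Assumption 1 holds with $\gamma=1/8$.

**Larger batches, step size $\eta^*(m)$.** We use two-sided restricted invertibility [BT87, You14]: there is an absolute $c_0\in(0,1/4]$ such that, for every $m\le c_0/\lambda_1$, some $m$ of the unit vectors $x_i$ have a Gram matrix with spectrum in $[1/2,3/2]$. For $3\le m\le c_0/\lambda_1$ we have $\eta^*(m)/m\in[4/5,1]$. Hence Assumption 1 holds with $\gamma=0.4$.

### 3.2 Building matrices from batches

For a matrix $F$ and $0<\xi\le1/2$, put $L=\log(\kappa(2+\|F\|)/\xi)$. We call a family of matrices *cheap* if every member $F$ is, for every $\xi$, within distance $\xi$ of a word of length $\mathrm{poly}(L)$. We use two rules.

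- **Transposition.** Transposes of cheap matrices are cheap. Each $T_B$ is symmetric, so it suffices to reverse the word.
- **Composition.** $F$ is cheap if, for every $\xi$, it is within $\xi/2$ of a product of $q\le\mathrm{poly}(L)$ cheap matrices of norm at most $\Lambda\le e^{\mathrm{poly}(L)}$. It suffices to approximate each factor within $\xi/(2q(\Lambda+1)^q)$.

We nest these rules only a bounded number of times, so the exponents remain absolute.

Let $V$ be the orthogonal complement in $E$ of the examples in $B^\circ$, and let $P$ be the projection onto $V$. Since $\|T_{B^\circ}^N-P\|\le(1-\gamma)^N$, the matrix $P$ is cheap. A map of $V$ is always extended by zero on $V^\perp$, so $P$ plays the role of the identity. Take $J$ and $e_j$ from Claim 1, and define
$$D_j(s)=P+(s-1)e_je_j^T,\qquad P_j=D_j(0).$$

Theorem 1 rests on three lemmas. The first shows that each basis direction can be erased and amplified.

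**Lemma 1.** *For each $j\in J$ there is a number $\tau_j\le-2$, with $|\tau_j|=O(1)$, such that $P_j$ and $D_j(\tau_j)$ are cheap.*

*Proof.* If $B$ consists of $j$ and $m-1$ members of $B^\circ$, then $PT_BP=P-\frac\eta m\bar x_j\bar x_j^T$. For odd $N$ we have $PR_j^NP=P-(1+\rho^N)\bar x_j\bar x_j^T$. This realizes $D_j(1-\omega\|\bar x_j\|^2)$ for each $\omega$ in the sequence
$$\eta/m,\quad 1+\rho,\quad 1+\rho^3,\quad\dots$$
The sequence starts at or below $2-\gamma$, its consecutive ratios are $O(1)$, and it exceeds $3\kappa^2$ within $O(\log\kappa)$ terms.

The first term with $\omega\|\bar x_j\|^2\ge3$ gives $\tau_j$. The term just before $\omega\|\bar x_j\|^2$ first exceeds $2-\gamma$ gives a cheap $D_j(s)$ with $|s|\le1-\Omega(1)$. Its powers converge geometrically to $P_j$. ∎

Let $\zeta=\kappa^{-4}/4$. Call distinct $i,j\in J$ *adjacent* if $|\langle e_i,e_j\rangle|\ge\zeta$. Suppose $j$ and $l$ are adjacent to $i$, where $j=l$ is allowed. Write
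$$e_j=ce_i+\sigma u,\qquad e_l=c'e_i+\sigma'v,$$
with unit vectors $u,v\perp e_i$ and $\sigma,\sigma'>0$. Then $|c|,|c'|\ge\zeta$, and $\sigma,\sigma'\ge1/\kappa$ by Claim 1. Define
$$M_u(s)=P_i+(s-1)uu^T,$$
which erases $e_i$ and multiplies $u$ by $s$. Define $M_v$ in the same way.

We have $P_iD_j(s)P_i=M_u(c^2+s\sigma^2)$ and $P_iD_j(s)e_i=(s-1)c\sigma u$. Since $D_i(s)=P_i+se_ie_i^T$, it follows that
$$
\begin{aligned}
P_iD_j(s_1)D_i(s)D_l(s_2)P_i={}&M_u(c^2+s_1\sigma^2)\,M_v(c'^2+s_2\sigma'^2)\\
&+s(s_1-1)(s_2-1)\,c\sigma c'\sigma'\,uv^T .
\end{aligned}\tag{1}
$$
The last term is the part of the error that passes through the erased direction $e_i$. It turns the coarse multipliers of Lemma 1 into arbitrary ones.

**Lemma 2.** *The matrices $M_u(s)$, $s\in\mathbb R$, are cheap.*

*Proof.* Put $\tau=\tau_i$ and $\chi=\tau_j^2$. Apply (1) with $l=j$, $s_1=s_2=\chi$ and middle factor $D_i(\tau^N)$, where $N\ge0$. This expresses $M_u(\mu_N)$ as a product of $O(N+1)$ matrices from Lemma 1, where
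$$\mu_N=b(g+\tau^N),\qquad b=(\chi-1)^2c^2\sigma^2,\qquad g=(c^2+\chi\sigma^2)^2/b .$$
The AM–GM inequality gives $g\ge4/\chi$. Both $|\log b|$ and $|\log g|$ are $O(\log\kappa)$.

*A contracting multiplier.* There is a constant $\sigma_0>0$ such that $\sigma<\sigma_0$ implies $1\le bg\le1+1/(4\tau^2)$ and $b|\tau|\le1/2$. In that case take the largest odd $N$ with $b|\tau|^N\le1/2$, and set $\mu_*=\mu_N\in[1/2,\,1-1/(4\tau^2)]$. If $\sigma\ge\sigma_0$, use $P_iP_jP_i$ and set $\mu_*=c^2$. In both cases $M_u(\mu_*)$ is cheap and $\zeta^2\le\mu_*\le1-\Omega(1)$.

*Digits.* Fix $s$ and $\xi$. After changing $s$ by at most $\xi/4$, we may assume $|s|\ge\xi/8$. Let $N_0$ be an even integer of order $CL$, where $C$ is a large constant. For even $N\le N_0$ put $d_N=\log(1+g\tau^{-N})$. Then
$$d_0=\Omega(1),\qquad d_{N+2}\ge d_N/\tau^2,\qquad d_{N_0}\le g2^{-N_0},$$
where the middle inequality follows from concavity of the logarithm.

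Expand a number in $[0,2\log|\tau|]$ greedily in $d_0,d_2,\dots,d_{N_0}$. Each digit is used $O(1)$ times, and the remainder is less than $d_{N_0}$. Padding with copies of $d_{N_0}$, we obtain a fixed $q=O(N_0)$ such that every number in this interval is within $qg2^{-N_0}$ of a sum of exactly $q$ digits.

*Reaching $s$.* Choose an integer $K=O(L^2)$ with $|\mu_*^Kb^{q+1}\tau^{(q+1)N_0+1}|\le|s|$. Let $N$ be the largest integer for which
$$y=\mu_*^Kb^{q+1}\tau^N/s$$
lies in $(0,1]$. Because $\tau$ is negative, such an integer exists and $N\ge(q+1)N_0$. Also $y>\tau^{-2}$ and $N=O(L^3)$.

Approximate $\log(1/y)$ by $d_{N_1}+\dots+d_{N_q}$, and put $N_{q+1}=N-N_1-\dots-N_q\ge N_0$. Then
$$\mu_*^K\prod_{a=1}^{q+1}\mu_{N_a}=s\,y\prod_{a=1}^{q+1}\bigl(1+g\tau^{-N_a}\bigr)=s\,\bigl(1+O(qg2^{-N_0})\bigr).$$
For large enough $C$ this is within $\xi/4$ of $s$. Since $M_u(s')M_u(s'')=M_u(s's'')$, the composition rule applies. ∎

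The third lemma performs an arbitrary linear operation on the span of three examples, and moves the erased direction from $e_i$ to $e_l$.

**Lemma 3.** *Let $U=\operatorname{span}(e_j,e_i,e_l)$. Let $F$ be a linear map of $V$ that is the identity on $V\cap U^\perp$, sends $e_i$ to zero, and maps $U$ into $U\cap e_l^\perp$. Such maps are cheap.*

*Proof.* Let $Y=U\cap e_i^\perp=\operatorname{span}(u,v)$. We first treat maps with the same properties, except that they send $U$ into $Y$. If $j=l$, this is Lemma 2.

Suppose $j\ne l$, and let $z$ be a unit vector in $Y$ orthogonal to $u$. The distance from $e_l$ to $\operatorname{span}(e_i,e_j)$ is $\sigma'|\langle v,z\rangle|$, so $|\langle v,z\rangle|\ge1/\kappa$. Take $s_1=s_2=0$ and $s\in\{1,\tau_i\}$ in (1). Multiplying by $M_u(c^{-2})$ on the left and by $M_v(c'^{-2})$ on the right gives
$$P_i+y\,uv^T,\qquad y=\frac{s\,\sigma\sigma'}{cc'} .$$
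Choose $s$ so that $y\langle u,v\rangle\ge0$. Multiplying on the right by $M_u(1/(1+y\langle u,v\rangle))$ gives the shear $P_i+y_0uz^T$, where $y_0=y\langle v,z\rangle$ satisfies $|\log|y_0||=O(\log\kappa)$.

Conjugation by $M_u(s')$ replaces $y_0$ by $s'y_0$. So all shears $P_i+y'uz^T$ are cheap, where those with $|y'|\le\xi/2$ are approximated by $P_i$. Their transposes are cheap as well.

A plane rotation by an angle of at most $\pi/2$ is a product of three such shears with coefficients in $[-1,1]$. By the singular value decomposition, every linear map of $Y$ is a product of boundedly many such rotations and two maps $M_u(\cdot)$, whose multipliers are its signed singular values. This settles maps into $Y$.

Finally, $P_l$ maps $Y$ bijectively onto $U\cap e_l^\perp$, with least singular value $|c'|\ge\zeta$. Hence $F=P_lF'$, where $F'$ is of the kind just treated and $\|F'\|\le\|F\|/\zeta$. ∎

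### 3.3 Proof of Theorem 1

We build a product of $O(rk)$ cheap matrices that shrinks $S$, and then replace its factors by words.

**Carrying two registers around a component.** Consider a connected component of the adjacency graph with $p\ge2$ vertices, and let $W$ be the span of its vectors $e_j$. Traversing a spanning tree gives a closed walk $i_0,i_1,\dots,i_\ell=i_0$ through all its vertices, with $\ell=2(p-1)$. Subscripts of $i$ are read modulo $\ell$.

Put $h_t=e_{i_t}$. Let $a_t$ be a unit vector in $\operatorname{span}(e_{i_{t-1}},e_{i_t})$ orthogonal to $h_t$, with $a_\ell=a_0$. The orthonormal pairs $(h_t,a_t)$ and $(h_{t+1},a_{t+1})$ both lie in
$$U_t=\operatorname{span}(e_{i_{t-1}},e_{i_t},e_{i_{t+1}}).$$
Let $G_t$ be an orthogonal map of $V$ that takes the first pair to the second and is the identity on $V\cap U_t^\perp$.

Set $O_t=G_{t-1}\cdots G_0$ and $O_0=P$, and write $h=h_0$, $a=a_0$ and $Z=W\cap\{h,a\}^\perp$. The map $\Omega=O_\ell$ fixes $h$ and $a$, is the identity on $V\cap W^\perp$, and preserves $Z$. For each $t$,
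$$O_t^TU_t=\operatorname{span}(h,a,z_t),$$
where $z_t\in Z$ is a unit vector, or $z_t=0$ if $\dim U_t=2$.

The vectors $z_t$ span $Z$ in a well-conditioned way. To see this, let $v\in Z$ be a unit vector and put $\vartheta=\max_{t<\ell}|\langle v,z_t\rangle|$. The projection of $O_tv$ onto $U_t$ has norm at most $\vartheta$, so $\|O_{t+1}v-O_tv\|\le2\vartheta$. Since $O_tv\perp e_{i_t}$, we get $|\langle v,e_{i_t}\rangle|\le4k\vartheta$ for every $t$. Claim 1 now gives $\sqrt k\cdot4k\vartheta\ge1/\kappa$, so $\vartheta\ge1/(4\kappa^3)$. By duality, every unit vector $q\in Z$ has a representation
$$q=\sum_{t<\ell}\alpha_tz_t,\qquad\sum_{t<\ell}|\alpha_t|\le4\kappa^3. \tag{2}$$

**Erasing a prescribed direction.** By Lemma 3, each matrix
$$O_{t+1}\bigl(P-hh^T+\alpha_t\,az_t^T\bigr)O_t^T$$
is cheap. Since $z_t\perp a,h$, their product over one traversal is
$$\mathrm{Read}(q)=\Omega\,(P-hh^T+aq^T).$$
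Using $-\alpha_tz_ta^T$ in place of $\alpha_taz_t^T$ gives
$$\mathrm{Write}(q)=\Omega\,(P-hh^T-qa^T).$$
By (2), any product of consecutive factors within one traversal has norm at most $5\kappa^3$.

The projection $\Pi=P-hh^T-aa^T$ is cheap by Lemma 2. Define a *round* to be the product
$$\Pi\cdot\mathrm{Write}(\Omega q)\cdot\mathrm{Read}(q)\cdot\Pi=\Omega^2\,(\Pi-qq^T).$$
It copies the coordinate along $q$ into $a$, and then subtracts the copy. A round has at most $4p$ factors and norm at most one. It sends $q$ to zero, maps $W$ into $Z$, and is the identity on $V\cap W^\perp$.

Let $Q_W$ be the orthogonal projection onto $V\cap W^\perp$, and let $S'\subseteq V$ have dimension at most $r$. After one application of $\Pi$, the $W$-components of the vectors of $S'$ form a subspace of $Z$ of dimension at most $r$. A round with $q$ in this subspace lowers its dimension. Hence at most $1+4rp$ cheap factors have a product that agrees with $Q_W$ on $S'$. For a component with a single vertex $j$, the factor $P_j$ does this alone.

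**Combining the components.** Apply $P$, and then treat the components in turn, each time taking $S'$ to be the current image of $S$. The resulting product $F$ has $M\le6rk$ cheap factors. On $S$ it agrees with $\bigl(\prod_WQ_W\bigr)P$.

We claim that $\|\prod_WQ_W\|\le1/4$. Suppose $j$ lies outside a component with $p$ vertices and span $W$. By Claim 1, a unit vector of $W$ has coefficients of $\ell_1$-norm at most $p\kappa$. Therefore $\|Q_We_j-e_j\|\le p\kappa\zeta$.

The projections that precede the component of $j$ thus move $e_j$ by at most $k\kappa\zeta$ in total. The projection for that component sends $e_j$ to zero, so $\|\prod_WQ_We_j\|\le k\kappa\zeta$. A unit vector of $V$ has coefficients of $\ell_1$-norm at most $\sqrt k\kappa$. Hence the norm of the product is at most $k^{3/2}\kappa^2\zeta\le1/4$.

**Passing to words.** Any block of consecutive factors of $F$ consists of complete rounds, orthogonal projections, and at most four full or partial traversals. Its norm is therefore at most $\Lambda=(5\kappa^3)^4$. Replace every factor by a word within $\xi=1/(8M\Lambda^2)$ of it. Expanding the product, the total error is at most
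$$\sum_{j\ge1}\binom Mj\xi^j\Lambda^{j+1}\le2M\Lambda^2\xi=\frac14 .$$
Since $M\le6\kappa^2$, each of these words has length $\mathrm{polylog}\,\kappa$.

We have obtained a word of length $rk\,\mathrm{polylog}\,\kappa$ that at least halves every vector of $S$. Repeat the construction $\lceil\log_2(1/\varepsilon)\rceil$ times on the successive images of $S$. If $S=E$, the same word serves every time. ∎

## 4 How Much Does the Second Example Buy: Lower Bounds and Batch Size Selection

This section answers two questions.

- Can Theorem 1 be matched with batch size one, or with stable batches only?
- How close to optimal is its bound?

### 4.1 Lower bounds for every sequence of batches

**Theorem 2.** *The following hold for every $m\ge1$ and $\eta>0$.*

*(a) On any data set, let $\delta_0$ be a unit eigenvector of $H$ for $\lambda_k$. Every run with $\|\delta_t\|\le1/2$ satisfies*
$$\sum_{s<t}\|\delta_s\|\ge\frac1{2\eta}\sqrt{\frac\kappa n}\qquad\text{and}\qquad t\ge\frac{\log(\kappa/4n)}{2\log(1+\eta)} .$$
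*If it uses only stable batches, then $t\ge\frac1{2\eta}\sqrt{\kappa/n}$. If $m=1$, then $t\ge\frac14\sqrt{\kappa/n}$.*

*(b) For every even $k$ and every $\kappa\ge k$, there is a data set with $n=k$ and $\lambda_1\le2/k$, together with an initial point, on which every run that halves the error satisfies*
$$t\ge\frac{k\log(\kappa/8k)}{8m\log(1+\eta)} .$$
*If $m=1$, then $t\ge\sqrt{k\kappa}/23$.*

*Proof.* (a) Since $\sum_i\langle x_i,\delta_0\rangle^2=n/\kappa$, we have $|\langle x_i,\delta_0\rangle|\le\sqrt{n/\kappa}$ for all $i$. So step $s$ changes $\langle\delta_0,\delta_s\rangle$ by at most $\eta\sqrt{n/\kappa}\,\|\delta_s\|$. The total change is at least $1/2$, which gives the first inequality.

In general $\|\delta_s\|\le(1+\eta)^s$, and with stable batches $\|\delta_s\|\le1$. These give the next two bounds. If $m=1$, one step changes $\|\delta\|^2$ by $\eta(\eta-2)\langle x_i,\delta\rangle^2$. Progress then requires $\eta<2$, in which case every batch is stable.

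(b) Take $k/2$ orthogonal planes. In each, place the two examples $(\cos\phi,\pm\sin\phi)$, where $\sin^2\phi=k/(2\kappa)$, and start from the error $(0,1)$. The eigenvalues of $H$ are $\frac2k\cos^2\phi$ and $1/\kappa$.

If the error is halved, at least $k/4$ planes end with squared error at most $1/2$. In each of these planes the second coordinate has fallen by more than $1/4$. A batch that meets a plane changes that coordinate by at most $\eta\sin\phi$ times the norm of the error in the plane. It multiplies that norm by at most $1+\eta$. Other batches leave the plane unchanged.

Each of these planes is therefore met at least $\log(1/(4\sin\phi))/\log(1+\eta)$ times. If $m=1$, then $\eta<2$ and the norms never increase, so it is met at least $1/(8\sin\phi)$ times. A batch meets at most $m$ planes, and both bounds follow. ∎

For $2\le m\le k/2$ and $2<\eta<2m$, the data in (b) satisfy Assumption 1: take $B^\circ$ from distinct planes. So for $r=1$ the dependence of Theorem 1 on $k$ and $\kappa$ is optimal up to the power of the logarithm. We do not know whether the factor $r$ is necessary.

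### 4.2 The speedup factor

Let $t^\star(m)$ be the least number of iterations within which, at the best constant step size, every initial error can be halved by some sequence of batches of size $m$.

**Corollary 1.** *On every data set with $\lambda_1\le1/4$,*
$$\frac{t^\star(1)}{t^\star(2)}\ge\frac{\sqrt{\kappa/n}}{k\,\mathrm{polylog}\,\kappa}.$$
*On the data of Theorem 2(b) with $k\ge8$, the ratio is at least $\sqrt{\kappa/k}\,/\,\mathrm{polylog}\,\kappa$.*

*Proof.* Apply Theorem 1 with $m=2$, $\eta=2.4$ and $r=1$, and compare with Theorem 2. ∎

For random batches the corresponding ratio in [MBB18] is at most $2$. For chosen batches it is unbounded, already with eight examples.

**Remark.** By Theorem 2(a), a run of length $t$ that halves the error from the slowest eigenvector must at some point have error norm at least $\sqrt{\kappa/n}/(2\eta t)$. Large excursions are therefore a feature of every fast sequence on ill-conditioned data.

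## 5 Sharper Results for Kernel Regression

For Gaussian and Laplace kernels, all inner products $\langle x_i,x_j\rangle$ are positive. Let $\nu>0$ be a lower bound on them. With bandwidth $\sigma$ and data of diameter $\Delta$, we may take $\log(1/\nu)$ to be $\Delta^2/2\sigma^2$ and $\Delta/\sigma$, respectively.

The Gaussian kernel experiments of [MBB18] have $\lambda_1=0.15$ on MNIST and $\lambda_1=0.054$ on TIMIT. Both satisfy the conditions for batch sizes two and three in Section 3.1, as well as those of the next theorem.

### 5.1 A single logarithm

**Theorem 3.** *Suppose that $\langle x_i,x_j\rangle\ge\nu>0$ for all $i,j$, and that $\langle x_1,x_2\rangle\le1/2$. Let $m=2$, $\eta\in[2.01,2.05]$ and $0<\varepsilon\le1/2$. For every $\delta_0$ there is a sequence of*
$$t=O\bigl(k\log(k/\nu)\log(\kappa/\varepsilon)\bigr)$$
*batches with $\|\delta_t\|\le\varepsilon\|\delta_0\|$. The implied constant is absolute.*

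The proof is in Appendix A. It keeps one scratch register in the plane of $x_1$ and $x_2$, and needs only constant relative precision in each operation. For fixed $n$ and $\nu$, Theorem 2(a) shows that the order $\log\kappa$ is exact at these step sizes.

### 5.2 Batches without repeated examples

Theorem 1 cannot do without repeated examples in general. Take $n\ge6$ vectors whose pairwise inner products all equal $-c$, and let $c$ increase to $1/(n-1)$. Then $\kappa\to\infty$, yet every pair of distinct examples is stable for $\eta\le3$. By Theorem 2(a), such pairs need $\Omega(\sqrt{\kappa/n})$ iterations.

For positive kernels, one pair of nearby points can replace the repeated examples.

**Theorem 4.** *Write $c_{ij}=\langle x_i,x_j\rangle$ and suppose that $c_{ij}\ge\nu>0$ for all $i,j$. Let $m=2$, let $x_1,x_2,x_3$ be linearly independent, and let*
$$\frac4{1+c_{12}}<\eta<\frac4{1+\max(c_{13},c_{23})}.$$
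*Then the conclusion of Theorem 1 holds using only pairs of distinct examples, with $\mathrm{polylog}(\kappa/\nu)$ in place of $\mathrm{polylog}\,\kappa$. The implied constants depend on $\eta$, $c_{12}$, $c_{13}$ and $c_{23}$.*

*Proof.* Allow only pairs of distinct examples in words, and replace $\kappa$ by $\kappa/\nu$ in the definition of $L$. Let $V$ be the orthogonal complement of $x_1,x_2,x_3$. It suffices to show that $P$ is cheap and that Lemma 1 holds, since Assumption 1 was used only for these.

Each of $T_{\{1,3\}}$ and $T_{\{2,3\}}$ strictly shortens every vector that is not orthogonal to its pair. Their product therefore has norm less than one on $V^\perp$, and it is the identity on $V$. So $P$ is cheap.

Put $\theta=\eta/2\in(1,2)$. The matrix $A=T_{\{1,2\}}$ has an eigenvalue $-\rho'<-1$ with unit eigenvector $f$ proportional to $x_1+x_2$. Its other eigenvalues lie in $[-1,1]$. For $j\in J$ we have $T_{\{j,3\}}P=P-\theta x_j\bar x_j^T$, and hence
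$$PT_{\{j,3\}}A^NT_{\{j,3\}}P=P-\omega_N\bar x_j\bar x_j^T,\qquad\omega_N=2\theta-\theta^2\langle x_j,A^Nx_j\rangle .$$
Here $\omega_0=\theta(2-\theta)\in(0,1]$. For odd $N$,
$$\omega_0\le\omega_N-\theta^2\langle x_j,f\rangle^2\rho'^N\le8,\qquad\text{and}\qquad\langle x_j,f\rangle\ge\nu .$$
So the sequence $\omega_0,\omega_1,\omega_3,\dots$ starts at or below $1$, has bounded consecutive ratios, and exceeds $3\kappa^2$ within $O(\log(\kappa/\nu))$ terms. These are the three properties used in the proof of Lemma 1, with $\gamma=1$. ∎

For a Gaussian or Laplace kernel, any three distinct data points with a unique closest pair give a nonempty interval of such step sizes.

## Appendix A: Proof of Theorem 3

Let $X=\operatorname{span}(x_1,x_2)$ and $A=T_{\{1,2\}}$. The maps $R_1$, $R_2$ and $A$ preserve $X$ and are the identity on $X^\perp$. We have $\rho\in[1.01,1.05]$ and $\nu\le1/2$, and the norm of $A$ on $X$ is at most $0.54$.

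**Lemma 4.** *Let $b\in X\setminus\{0\}$, $s\ne0$ and $a\in\{1,2\}$. Some word in $R_1,R_2,A$ of length $O\bigl(\log(1/\nu)+|\log(|s|/\|b\|)|\bigr)$ takes $b$ to $s'x_a+e$, where $1\le s'/s\le\rho^2$ and $\|e\|\le\nu|s|/50$.*

*Proof.* Since $\langle x_1,b\rangle^2+\langle x_2,b\rangle^2\ge\|b\|^2/2$, some $i\in\{1,2\}$ has $|\langle x_i,b\rangle|\ge\|b\|/2$. Also $\|Ax_i\|\ge|\langle x_i,Ax_i\rangle|\ge1/200$. Therefore
$$\|Ab-AR_ib\|=\eta\,|\langle x_i,b\rangle|\,\|Ax_i\|\ge\|b\|/200 .$$
So one of $Ab$ and $AR_ib$ has norm between $\|b\|/400$ and $0.6\|b\|$. Repeat this move until the current vector, still called $b$, has norm at most $\nu|s|/60$.

If now $|\langle x_a,b\rangle|<\nu\|b\|/2$, the other index $a'$ has $|\langle x_{a'},b\rangle|\ge\|b\|/2$. In that case apply $R_{a'}$ once, which makes the component along $x_a$ at least $\nu\|b\|/2$ in absolute value. In either case the norm is now at most $\nu|s|/50$.

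Finally, apply $R_a$ until the component along $x_a$, divided by $s$, is at least $1$ for the first time. The ratio is then at most $\rho^2$, and the component orthogonal to $x_a$ has not changed. Each stage has the stated length. ∎

*Proof of Theorem 3.* Assume $\|\delta_0\|=1$, and apply Claim 1 to $V=E\cap X^\perp$. Write the current error as $\delta=b+\bar\delta$, with $b\in X$ and $\bar\delta=\sum_{j\in J}\alpha_j\bar x_j$. We simulate inexact greedy coordinate descent on the potential
$$\Psi=\|\alpha\|^2+\|\bar\delta\|^2 .$$

*Start.* Some $i$ has $|\langle x_i,\delta_0\rangle|\ge\kappa^{-1/2}$, and $\|x_i-\bar x_i\|\ge\langle x_i,x_1\rangle\ge\nu$. So one of $\delta_0$ and $R_i\delta_0$ has $\|b\|\ge\nu\kappa^{-1/2}$. Begin from that vector. By Claim 1, $\Psi\le2\kappa^2$.

*One phase.* Put $f_j=\langle\bar x_j,\bar\delta\rangle$ and $g_j=\alpha_j+f_j$. Then
$$\sum_{j\in J}(g_j^2-f_j^2)=\|\alpha\|^2+2\|\bar\delta\|^2\ge\Psi .$$
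Choose $j$ with $g_j^2\ge f_j^2+\Psi/k$. Note also that $g_j^2\le2\Psi$.

The map $R_j$ subtracts $zx_j$ from $\delta$, where $z=\eta(f_j+\langle x_j,b\rangle)$. The new potential satisfies
$$\Psi'\le\Psi-2zg_j+2z^2=\Psi-\tfrac12g_j^2+2\bigl(z-\tfrac12g_j\bigr)^2 .$$
We control $z$ by first adjusting $b$, which leaves $\Psi$ unchanged.

Let $y=g_j/(2\eta)-f_j$, so that $\eta|y|\le2.55|g_j|$. If $|y|<|g_j|/100$, replace $y$ by $|g_j|/100$. The lines through $x_1$ and $x_2$ meet at an angle of at least $60^\circ$. Choose $a\in\{1,2\}$ so that $x_a$ makes an angle of at least $30^\circ$ with the line through $x_j-\bar x_j$.

Apply Lemma 4 with $s=y/\langle x_j,x_a\rangle$, and note that $|y|\le|s|\le|y|/\nu$. Afterwards
$$|\langle x_j,b\rangle-y|\le\bigl(\rho^2-1+\tfrac1{50}\bigr)|y|\le|y|/8 .$$
Whether or not $y$ was replaced, this gives $|z-g_j/2|\le|g_j|/3$. Now apply $R_j$. Then
$$\Psi'\le\Psi-\tfrac14g_j^2\le\Bigl(1-\frac1{4k}\Bigr)\Psi .$$

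The new component in $X$ is $b'=b-z(x_j-\bar x_j)$. By the choice of $a$,
$$\|b'\|\ge|s|/2-|s|/100\ge|g_j|/300 .$$
Also $\|b'\|\le1.12|s|+|g_j|\le2|g_j|/\nu$. Thus both $|s|$ and $\|b'\|$ lie within a factor $O(k/\nu)$ of $\sqrt\Psi$, where $\Psi$ is the value at the start of the phase.

*Total length.* Run phases as long as $\Psi>\varepsilon^2/4$. There are $O(k\log(\kappa/\varepsilon))$ of them. By Lemma 4, the first has length $O(\log(\kappa/(\nu\varepsilon)))$.

A later phase that starts at potential $\Psi'$, after one that started at $\Psi$, has length $O(\log(k/\nu)+\log(\Psi/\Psi'))$. The second terms telescope to $O(\log(\kappa/\varepsilon))$.

At the end $\|\bar\delta\|\le\varepsilon/2$. A further $O(\log(\kappa/(\nu\varepsilon)))$ applications of $A$ make $\|b\|\le\varepsilon/2$. Adding up the lengths proves the theorem. ∎
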